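\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage[square,comma,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{First-order methods are optimal for online linear prediction with subquadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that in the worst case, an online learner with $d^{2-\delta}$ bits of memory gains nothing from the data being $d$-dimensional. For any horizon $T$ and inverse margin $1/\gamma$ that are polynomial in $d$, it suffers regret $\Omega(\sqrt T)$ in linear regression, makes $\Omega(1/\gamma^2)$ mistakes on linearly separable data, and suffers regret $\Omega(T^{3/4})$ in linear contextual bandits. These are the rates of gradient descent and the Perceptron, which store a single vector. With nearly quadratic memory they drop to $O(d\log T)$, $O(d\log(1/\gamma))$ and $\widetilde O(d\sqrt T)$. The bounds hold for arbitrary randomized predictors, on streams that are fixed in advance. With an arbitrarily small loss in the exponent, they persist up to $T=\exp(d^{\Omega(1)})$. They all follow from one construction: a long stream in $\R^d$ whose labels are as hard for a low-memory algorithm to predict as those of an orthonormal sequence.
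\end{abstract}

\section{Introduction}

Algorithms for online linear prediction come in two kinds. First-order methods, such as the Perceptron and online gradient descent, store one vector in $\R^d$. Their guarantees do not involve $d$, and would be the same in an infinite-dimensional space. Second-order methods, such as recursive least squares, the Online Newton Step and LinUCB, store a $d\times d$ matrix. They exploit the finite dimension, and on a long stream they are far more accurate: for the square loss, the regret after $T$ rounds drops from $\sqrt T$ to $d\log T$. In high dimension the matrix is too large to keep, and much effort has gone into replacing it with something smaller. Can any such replacement retain the better guarantee, or at least a part of it?

\citet{dks} proved that quadratic memory is needed to \emph{fit} a dataset of $O(d)$ points in one pass, both for linear separators and for linear regression. Their bound does not concern the quality of the predictions made along the stream. Indeed, as they remark, the Perceptron makes few online mistakes on their hard instances.

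In this paper we show that the answer to the above question is negative, and we determine the optimal rates under subquadratic memory. Fix any constants $\delta,p>0$, and suppose that the horizon $T$ and the inverse margin $1/\gamma$ are at most $d^p$. All vectors lie in the unit ball. Every algorithm with $d^{2-\delta}$ bits of memory obeys the following bounds, where the hidden constants depend only on $\delta$ and $p$:
\begin{itemize}
\item \textbf{Linear Regression:} The regret under the square loss is $\Omega(\sqrt T)$. This holds even if the responses are a fixed linear function of the examples plus bounded, zero-mean noise. The same bound holds for logistic regression.
\item \textbf{Linear Separators:} On a stream that is separable with margin $\gamma$, the number of mistakes is $\Omega(1/\gamma^2)$.
\item \textbf{Linear Bandits:} The regret in linear contextual bandits is $\Omega(T^{3/4})$, even with two actions per round.
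\end{itemize}
When $d\ge T$ (or $d\ge1/\gamma^2$), these bounds are classical and have nothing to do with memory. One presents $n$ orthonormal vectors with random labels $\pm1/\sqrt n$. The labels are unpredictable, and yet they agree with a linear function of norm one. Our main theorem imitates this sequence for $n$ much larger than $d$:
\begin{itemize}
\item \textbf{Sign Prediction:} For every $n\le d^p$ there are random vectors $w,x_1,\dots,x_n$ in the unit ball of $\R^d$, with $|w^\top x_t|=\Theta(1/\sqrt n)$ for all $t$, such that no algorithm with $d^{2-\delta}$ bits guesses more than $51\%$ of the signs of $w^\top x_t$ in expectation. This holds even if the algorithm is told the exact value of $w^\top x_t$ after each guess.
\end{itemize}

The algorithms may be randomized and computationally unbounded, and their predictions need not be linear. The streams are drawn in advance and do not react to the algorithm. If we give up an arbitrarily small constant in the exponents, then the memory can be raised to $d^2/\mathrm{polylog}(d)$. Alternatively, with memory $d^{2-\delta}$, both $T$ and $1/\gamma$ can be raised to $\exp(d^{\Omega(1)})$. In the latter range, the gap between subquadratic and polynomial memory is exponential for regression and for separators.

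Both the rates and the memory threshold are tight:
\begin{itemize}
\item For regression, gradient descent has regret $O(\sqrt T)$ and stores $O(d)$ numbers \citep{clw}. With $O(d^2)$ numbers, the regret is $O(d\log T)$ \citep{vovk,aw,hak}.
\item For separators, the Perceptron makes at most $1/\gamma^2$ mistakes \citep{novikoff}. The halving algorithm \citep{littlestone} makes $O(d\log(1/\gamma))$ mistakes and can be run with $O(d^2\log^2(1/\gamma))$ bits.
\item For bandits with two actions, methods based on gradient descent have regret $O(T^{3/4})$ \citep{abelong,fr}. With $O(d^2)$ numbers, the regret is $\widetilde O(d\sqrt T)$ \citep{aps}.
\end{itemize}

The proof is built on an operation that makes a stream $k$ times longer, while shrinking the uncertainty in each label by a factor of only about $\sqrt k$. It replaces each batch of examples with random linear combinations of them, hidden behind a random mask. The same mask serves all the batches, so the length is multiplied while the dimension grows only additively. An inequality on random determinants shows that an algorithm which cannot store the mask gains little from its reuse.

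The examples in our streams are not i.i.d. For regression this is unavoidable: on i.i.d.\ data, averaged stochastic gradient descent has cumulative excess risk $O(d\log T)$ while storing $O(d)$ numbers \citep{bm}. Accordingly, we make no claim about the i.i.d.\ and multi-pass settings, which \citet{dks} also raise.

\subsection*{Prior Work}

\citet{raz} proved that learning parities takes either quadratic memory or exponentially many samples. Over the reals, besides \citet{dks}, \citet{ssv} showed that solving noiseless i.i.d.\ Gaussian equations to accuracy $\varepsilon$ with subquadratic memory takes $\Omega(d\log\log(1/\varepsilon))$ samples. This was recently improved to $\Omega(d\log(1/\varepsilon))$ \citep{openai}. In those results the cost of small memory is a logarithmic factor.

The closest line of work concerns optimization with oracles. \citet{mssv} proved that query-efficient convex optimization needs superlinear memory, and stronger tradeoffs were found by \citet{bzj}, \citet{cp}, \citet{mns} and \citet{yb}. Most relevant to us, \citet{blanchard} showed that with nearly linear memory, finding a point in a convex set that contains a ball of radius $\gamma$ takes nearly $1/\gamma^{2}$ calls to a separation oracle. The exponent in that result decreases as the memory grows. It vanishes at memory $d^2$ for deterministic algorithms, and at $d^{5/4}$ for randomized ones. Such a result can be read as a mistake bound, for a learner that must announce a hyperplane to an adversary who then picks a counterexample. It does not cover a learner that sees the example first and predicts by an arbitrary rule, or a stream that is fixed in advance.

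We use two ideas from this line of work. The first, from \citet{mssv}, is that each additional linearly independent vector that is known to be nearly orthogonal to a random matrix costs about $d$ more bits. The second, from \citet{blanchard}, is to nest several random subspaces at geometrically spaced time scales, so that the costs of the levels multiply. Our algorithms output no vectors, so we replace the counting of vectors with a bound on predictive densities. This bound also avoids any polynomial loss per level, which is why the rates are tight at every subquadratic memory size.

In online learning, the efforts to approach second-order guarantees with less memory include sketched Newton steps \citep{lacl}, sketched linear bandits \citep{kcc} and matrix-free preconditioning \citep{cs}. They improve on first-order methods when the data is favorable, for instance when its spectrum decays quickly. Our results show that some such assumption is necessary. Memory lower bounds are known for prediction with expert advice \citep{swxz,pr}, in the regime where the memory is smaller than the input of a single round. There, streams fixed in advance require exponentially less memory than adaptive ones \citep{pr}. For linear prediction, we find that they are already as hard as possible.

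\paragraph{Paper organization.} Section~\ref{sec:prel} sets up the model. Section~\ref{sec:main} states the results and derives the applications from the theorem on sign prediction. Section~\ref{sec:summary} outlines the proof of that theorem. Appendix~\ref{app:aux} collects auxiliary lemmas, and Appendix~\ref{app:proofs} gives the complete proof.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.}
The letters $C,C_0,C_1,c,\dots$ stand for positive absolute constants. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix, $\Ball^d$ for the closed unit ball of $\R^d$, and $e_1,e_2,\dots$ for the standard basis. Differential entropy is denoted by $h$ and mutual information by $I$.

\paragraph{Online low memory algorithms.}
We use the one-pass model of \citet{dks}, with an output in every round.
\begin{definition}
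An \emph{online algorithm} with memory $b$ is a sequence of functions $(o_t,f_t)_{t\ge1}$. Its state $s_t$ lies in $\{0,1\}^b$, and $s_0=0$. In round $t$ it receives an example $x_t$ and outputs $o_t(s_{t-1},x_t)$. It then receives a label $y_t$ and moves to the state $s_t=f_t(s_{t-1},x_t,y_t)$.
\end{definition}
A randomized algorithm may also read, in every round, a random string that is drawn at the start and is independent of the data. This string is not charged to its memory.

\paragraph{Measurability and precision.}
The functions $o_t$ and $f_t$ are arbitrary measurable functions of real inputs. Only the information carried from one round to the next is limited. The lower bounds therefore apply to every finite-precision implementation.

\paragraph{Hard distributions.}
Each lower bound exhibits one distribution over entire streams which is hard for all algorithms with memory $b$. Expectations are over the stream and the randomness of the algorithm.

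\paragraph{The range of parameters.}
Throughout, we fix the dimension $d$ and a memory budget $b\ge d$, and we write
\[
\kappa=d^2/b .
\]
A number $T\ge1$ is \emph{admissible} if $\kappa\ge C_0\log^6(2T)$. For admissible $T$, define
\begin{equation}\label{eq:lambda}
K(T)=1+\left\lfloor\frac{\log T}{\log\kappa}\right\rfloor,
\qquad
\lambda(T)=\bigl(2K(T)\bigr)^{-C_1K(T)} .
\end{equation}
Here $C_0$ and $C_1$ are sufficiently large constants. In particular, $\lambda(T)\le1/10$. If $T$ is admissible and $1\le n\le T$, then $n$ is admissible and $\lambda(n)\ge\lambda(T)$.

The factor $\lambda$ is all that our bounds lose relative to infinite dimension. Two cases are worth noting:
\begin{itemize}
\item If $b\le d^{2-\delta}$ and $T\le d^p$, then $T$ is admissible for all large $d$, and $K(T)\le1+p/\delta$. Hence $\lambda(T)$ is bounded below by a constant that depends only on $p/\delta$.
\item For any fixed $\varepsilon\in(0,1)$, if $T$ is large and $\kappa\ge(\log T)^{C/\varepsilon}$, then $\lambda(T)\ge cT^{-\varepsilon}$. This covers memory $d^2/\mathrm{polylog}(d)$ with $T=\mathrm{poly}(d)$. It also covers memory $d^{2-\delta}$ with $T\le\exp(d^{\varepsilon\delta/C})$.
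\end{itemize}

\section{Main Results}\label{sec:main}

We begin with sign prediction. The other results are short reductions from it.

\subsection{The sign prediction problem}

In this problem the label of $x_t$ is the real number $y_t=w^\top x_t$, for a hidden vector $w$. The algorithm outputs a guess in $\{-1,1\}$ for the sign of $y_t$, and then receives $y_t$ exactly.

\begin{theorem}\label{thm:sign}
Let $n$ be an admissible integer and let $0<\gamma\le\lambda(n)/\sqrt n$. There is a distribution over $w,x_1,\dots,x_n\in\Ball^d$ which always satisfies
\[
\gamma\le|w^\top x_t|\le2\gamma\qquad\text{for all }t,
\]
and on which every randomized online algorithm with memory $b$ makes at least $0.49n$ wrong guesses in expectation.
\end{theorem}

The proof is outlined in Section~\ref{sec:summary} and given in Appendix~\ref{app:proofs}. The size of the labels cannot be improved beyond the factor $\lambda(n)$, because the Perceptron makes at most $1/\gamma^2$ wrong guesses.

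Several applications involve noisy labels. For these we repeat each example, but too few times for the repetitions to reveal its sign.

\begin{lemma}\label{lem:noisy}
Take the distribution of Theorem~\ref{thm:sign}, an integer $B\ge1$, and a measurable function $\varphi$ with $|\varphi|\le1/(5\sqrt B)$ on $[-2\gamma,2\gamma]$. Present each $x_t$ for $B$ consecutive rounds, with conditionally independent labels in $\{-1,1\}$ of mean $\varphi(w^\top x_t)$. Let $\A$ be a randomized online algorithm with memory $b$ and real outputs. Then the expected number of rounds in which its output $\hat y$ satisfies $\hat y\cdot w^\top x_t\le0$ is at least $nB/3$.
\end{lemma}

\begin{proof}
We build an algorithm $\A'$ for sign prediction. Its state is the state of $\A$ between two blocks of $B$ rounds. Given $x_t$, it runs $\A$ from this state for $B$ rounds on $x_t$, using \emph{fair} coins as labels. It picks one of the $B$ outputs uniformly at random, and guesses $1$ if that output is positive and $-1$ otherwise. When $y_t$ arrives, it runs $\A$ from the same state again, using fresh coins of mean $\varphi(y_t)$, and keeps the resulting state. Thus $\A'$ has memory $b$, and its states have the same joint distribution with the stream as in a true run of $\A$.

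A coin of mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair coin. By Pinsker's inequality, the true labels of a block are within total variation distance $\sqrt{1/50}<0.15$ of fair coins. This holds conditionally on $w$, the examples, the random string of $\A$ and its state at the start of the block. By Theorem~\ref{thm:sign}, $\A'$ errs on a $0.49$ fraction of the rounds. So in the true run, $\hat y\cdot w^\top x_t\le0$ on at least a $0.34$ fraction of the rounds, in expectation.
\end{proof}

\subsection{Linear regression}

In each round the algorithm receives $x_t\in\Ball^d$, predicts $\hat y_t\in\R$ and receives a response $z_t\in\{-1,1\}$. Its regret for a loss function $\ell$ is
\[
\sum_{t=1}^T\ell(\hat y_t,z_t)-\min_{v\in\Ball^d}\sum_{t=1}^T\ell(v^\top x_t,z_t).
\]

\begin{theorem}\label{thm:reg}
Let $T$ be an admissible integer, and let $\ell(\hat y,z)$ be either the square loss $(\hat y-z)^2$ or the logistic loss $\log(1+e^{-\hat yz})$. There is a distribution over streams of length $T$ on which every randomized online algorithm with memory $b$ has expected regret at least
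\[
c\,\lambda(T)^2\sqrt T .
\]
Moreover, the model is well specified: given the examples and a vector $w\in\Ball^d$, the responses are independent, and $w^\top x_t$ is the optimal prediction in every round.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:noisy} with $n=B=\lfloor\sqrt T\rfloor$ and $\gamma=\lambda(T)/\sqrt n$. Take $\varphi(y)=y$ for the square loss and $\varphi(y)=\tanh(y/2)$ for the logistic loss. The condition on $\varphi$ holds because $\lambda(T)\le1/10$. Fill the remaining rounds with zero vectors and fair coins.

Consider a round with example $x$, and let $y=w^\top x$. For the square loss, the conditional expectation of $\ell(\hat y,z)-\ell(y,z)$ is $(\hat y-y)^2$. For the logistic loss, it is the relative entropy between coins of means $\varphi(y)$ and $\varphi(\hat y)$, which is at least $(\varphi(y)-\varphi(\hat y))^2/2$. In both cases it is nonnegative, and it is at least $c\gamma^2$ when $\hat yy\le0$ and $|y|\ge\gamma$. The expected regret is therefore at least $c\gamma^2nB/3=c\lambda(T)^2n/3$.
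\end{proof}

\begin{remark}
On the unit ball, the functions $v\mapsto(v^\top x_t-z_t)^2$ are exp-concave and Lipschitz, with absolute constants. So Theorem~\ref{thm:reg} applies to online exp-concave optimization. In particular, a regret bound of the form $\mathrm{poly}(d)\cdot T^{0.49}$, and a fortiori the logarithmic regret of \citet{hak}, requires memory $d^2/\mathrm{polylog}(d)$ already for $T=\mathrm{poly}(d)$.
\end{remark}

\subsection{Linear separators}

A stream of pairs $(x_t,z_t)\in\Ball^d\times\{-1,1\}$ has \emph{margin} $\gamma$ if some $w\in\Ball^d$ satisfies $z_tw^\top x_t\ge\gamma$ for all $t$.

\begin{theorem}\label{thm:sep}
Let $1/\gamma^2$ be admissible and write $\lambda=\lambda(1/\gamma^2)$. There is a distribution over streams with margin $\gamma$ on which every randomized online algorithm with memory $b$ makes at least $0.49\lfloor\lambda^2/\gamma^2\rfloor$ mistakes in expectation.
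\end{theorem}

\begin{proof}
Let $n=\lfloor\lambda^2/\gamma^2\rfloor$, and assume $n\ge1$. Then $\gamma\le\lambda(n)/\sqrt n$. Take the distribution of Theorem~\ref{thm:sign}, and reveal only the sign of each label.
\end{proof}

For comparison, here is the upper bound with nearly quadratic memory, for $\gamma\le1/2$. Round $w$ and all the examples to a $\gamma/4$-net of $\Ball^d$, which does not change any sign. Store the rounded examples on which a mistake was made, and predict by a majority vote of the net points that are consistent with them. Each mistake at least halves the number of consistent points. This gives $O(d\log(1/\gamma))$ mistakes with $O(d^2\log^2(1/\gamma))$ bits.

\subsection{Linear bandits and portfolios}

In a linear contextual bandit, the algorithm is shown a set of actions in $\Ball^d$ in each round. It picks one of them, $a$, and receives a reward in $[-1,1]$ with mean $w^\top a$. The regret is the total mean reward of the best actions minus that of the chosen ones.

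\begin{theorem}\label{thm:bandit}
Let $T$ be an admissible integer. There is a distribution over $w\in\Ball^d$ and sequences of $T$ pairs of actions on which every randomized algorithm with memory $b$ has expected regret at least $c\,\lambda(T)\,T^{3/4}$.
\end{theorem}

\begin{proof}
Use the stream for the square loss from the proof of Theorem~\ref{thm:reg}. In a round with example $x$ and response $z$, offer the actions $x$ and $-x$, with rewards $z$ and $-z$. The choice of an action is an output $\hat y\in\{-1,1\}$, and in the first $nB$ rounds a wrong sign costs at least $2\gamma$. By Lemma~\ref{lem:noisy}, the expected regret is at least $2\gamma nB/3=2\lambda(T)n^{3/2}/3$.
\end{proof}

In online portfolio selection \citep{cover}, the algorithm picks a distribution $u_t$ over assets, sees a vector $a_t$ of price ratios, and earns $\log(u_t^\top a_t)$. The regret is measured against the best fixed distribution. With unrestricted memory it is $O(d\log T)$ for $2d$ assets.

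\begin{theorem}\label{thm:port}
Let $T\ge d$ be an admissible integer. There is a distribution over sequences $a_1,\dots,a_T\in[1/2,3/2]^{2d}$ on which every randomized algorithm with memory $b$ has expected regret at least $c\,\lambda(T)^2\sqrt{T/d}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:noisy} with $n=\lfloor\sqrt{T/d}\rfloor$, $B=dn$, $\gamma=\lambda(T)/\sqrt n$ and $\varphi(y)=y/(2\sqrt d)$, and pad with zero vectors. In a round with example $x$ and label $z$, let $a=(\mathbf 1+zx/2,\ \mathbf 1-zx/2)$. A portfolio $(u^+,u^-)$ earns $\log(1+z\hat y)$, where $\hat y=(u^+-u^-)^\top x/2$. We regard $\hat y$ as the output of the algorithm.

Since $\|w\|_1\le\sqrt d$, some fixed portfolio has $u^+-u^-=w/\sqrt d$. It earns $\log(1+z\mu)$, where $\mu=\varphi(w^\top x)$ is the mean of $z$. The expected difference in earnings is the relative entropy between coins of means $\mu$ and $\hat y$, which is at least $(\mu-\hat y)^2/2$. So the expected regret is at least $(nB/3)\cdot\gamma^2/(8d)=\lambda(T)^2n/24$.
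\end{proof}

\section{Proof summary}\label{sec:summary}

This section explains the proof of Theorem~\ref{thm:sign} informally. We first build a stream of length $N\approx n$ whose real labels cannot be predicted to within about $1/\sqrt N$. Then we turn this uncertainty into unpredictable signs.

\paragraph{Expanding a stream.}
Divide a stream into batches of $r$ examples. A batch is a matrix $X$ with $r$ columns, and its labels are $Y=X^\top w$. Let $m=kr$ be a small fraction of $d$, and draw once a Gaussian matrix $A$ with columns $a_1,\dots,a_m$ of norm about one or less. Replace every batch with the $m$ examples
\[
(a_j+X\rho_j,\ e_j),\qquad j=1,\dots,m,
\]
where the vectors $\rho_j\sim\cN(0,I_r/r)$ are drawn afresh for each batch. Replace $w$ with $(w,-A^\top w)$. The masks $a_j$ cancel, so the new labels are $\rho_j^\top Y$. The stream is now $k$ times longer, and the dimension has grown by $m$.

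An algorithm may learn $Y$ from the first few of these examples. But the mask hides each coordinate of $\rho_j$ up to an error of about $1/\sqrt d$. To remove the effect of this error, the algorithm needs one linear function of each $a_j$, and which function it needs depends on $Y$. Preparing for all values of $Y$ in advance would take $rm$ numbers, and we choose $r$ so that $rm\ge b$. Hence an uncertainty of $\varepsilon$ in each entry of $Y$ should leave an uncertainty of $\varepsilon\sqrt{r/d}\approx\varepsilon/\sqrt k$ in each new label. The product of the length and the squared uncertainty is roughly preserved. We start from an orthonormal sequence and expand it $O(K)$ times.

\paragraph{Proof sketch of Lemma~\ref{lem:expand}.}
To handle arbitrary algorithms, we let them output a probability density for the next labels, and we score it by its logarithm at the true labels. Fix the state of the algorithm just before the $m$ examples that replace a batch. Let $G\subset\R^r$ be the set of values of $Y$ on which it would score well. We show the following:
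\begin{center}
\emph{For a typical mask, the set $G$ has small volume, for all $2^b$ states at once.}
\end{center}
Indeed, a set of large volume contains many $r$-tuples with a large determinant. Predicting $\rho_j^\top y$ for every $y$ in such a tuple locates all of the $\rho_j$, more precisely than the masked examples allow. For a fixed state this has probability $e^{-\Omega(rm)}$, which survives a sum over the states.

Now the set $G$ is itself a good prediction of $Y$. So an algorithm for the expanded stream yields an algorithm for the original stream. The new algorithm has the \emph{same} memory, because $A$ is independent of the original stream and can be built into it. This allows an induction over the expansions.

\paragraph{Reducing Theorem~\ref{thm:sign} from the bound on densities.}
Gradient descent predicts the labels with mean squared error $O(1/N)$, and any algorithm can afford to run it on the side. The entropy of a label, given the state and the example, is therefore known up to an additive $O(K\log(2K))$. It follows that the conditional distribution of the label is nearly flat at most scales $\Delta$ below $1/\sqrt N$. We pick such a scale at random, and append to the example a threshold at distance about $\Delta$ from the label. The algorithm cannot tell on which side of the threshold the label lies.

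\appendix

\section{Auxiliary mathematical results}\label{app:aux}

The results of this appendix are standard. We include the short proofs of the specific forms that we use.

\subsection{Entropy}

For the following facts see \citet{ct}. We apply them only to variables with bounded support and bounded conditional densities, so all entropies are finite.

\begin{lemma}\label{lem:entropy}
\leavevmode
\begin{enumerate}
\item[(a)] A random vector $Y\in\R^r$ satisfies $h(Y)\le\frac12\log\bigl((2\pi e)^r\det\E[YY^\top]\bigr)$. Consequently, a real variable $Z$ satisfies $h(Z\mid F)\le\frac12\log\bigl(2\pi e\,\E(Z-g(F))^2\bigr)$ for every function $g$.
\item[(b)] If $V$ is independent of $(Z,F)$, then $h(Z+V\mid F)\ge h(Z\mid F)$.
\item[(c)] If $\sigma$ is a uniformly random sign, then every function $g$ satisfies $\Pr[g(F)=\sigma]\le\frac12+\sqrt{I(\sigma;F)/2}$.
\end{enumerate}
\end{lemma}
Part (c) is Pinsker's inequality, applied to the joint law of $(\sigma,F)$ and the product of its marginals.

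\subsection{Gaussian matrices}

\begin{lemma}[Gordon's theorem, see \citealp{vershynin}]\label{lem:gordon}
A $p\times q$ matrix with independent $\cN(0,1)$ entries has expected operator norm at most $\sqrt p+\sqrt q$.
\end{lemma}

\begin{lemma}\label{lem:posterior}
Let $r\le d$, and fix $X\in\R^{D\times r}$ with $\|X\|\le1$. Let $A\in\R^{D\times m}$ and $R\in\R^{r\times m}$ be independent, with independent $\cN(0,1/d)$ and $\cN(0,1/r)$ entries respectively. Then the conditional density of $R$ given $A+XR$ is everywhere at most $(d/\pi)^{rm/2}$.
\end{lemma}

\begin{proof}
Given $A+XR=M$, the density of $R$ is proportional to $\exp\bigl(-\frac r2\|R\|_F^2-\frac d2\|M-XR\|_F^2\bigr)$, where $\|\cdot\|_F$ is the Frobenius norm. So the $m$ columns of $R$ are independent Gaussians with inverse covariance $rI+dX^\top X\preceq2dI$. Each has density at most $(2d/2\pi)^{r/2}$.
\end{proof}

\subsection{Random determinants}

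The next lemma is a weak form of Busemann's random simplex inequality.

\begin{lemma}\label{lem:det}
Let $G\subset\R^r$ be a bounded measurable set of volume $V>0$. Let $\Xi$ be an $r\times r$ matrix whose columns are independent and uniform in $G$. For every $m\ge2$,
\[
\E|\det\Xi|^m\ge V^m\left(\frac{r}{2\pi e^2}\right)^{rm/2}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\E[YY^\top]$ for $Y$ uniform in $G$. Expanding both determinants over permutations gives
\[
\E(\det\Xi)^2=\sum_{\alpha,\alpha'}\mathrm{sgn}(\alpha)\,\mathrm{sgn}(\alpha')\prod_{j=1}^r\Sigma_{\alpha(j),\alpha'(j)}=r!\det\Sigma .
\]
Since $h(Y)=\log V$, Lemma~\ref{lem:entropy}(a) gives $\det\Sigma\ge V^2/(2\pi e)^r$. Now use $r!\ge(r/e)^r$ and $\E|\det\Xi|^m\ge(\E(\det\Xi)^2)^{m/2}$.
\end{proof}

\subsection{Gradient descent with finite memory}

\begin{lemma}\label{lem:gd}
For every $N$ there is a deterministic online algorithm with memory $\lceil d\log_2(3N)\rceil$ with the following property. For all $w,x_1,\dots,x_N\in\Ball^d$ and labels $y_t=w^\top x_t$, its outputs satisfy $\sum_{t=1}^N(\hat y_t-y_t)^2\le5$.
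\end{lemma}

\begin{proof}
Take a maximal $1/N$-separated subset of $\Ball^d$ that contains the origin. It is a $1/N$-net, and by comparing volumes it has at most $(3N)^d$ points. The state is a point $v$ of the net, initially $0$. The algorithm outputs $\hat y_t=v^\top x_t$ and computes $v'=v+(y_t-\hat y_t)x_t$. Then
\[
\|v'-w\|^2=\|v-w\|^2-(2-\|x_t\|^2)(y_t-\hat y_t)^2\le\|v-w\|^2-(y_t-\hat y_t)^2 .
\]
It projects $v'$ onto $\Ball^d$, which does not increase the distance to $w$. It then rounds to the net, which increases the squared distance by at most $4/N$. Summing over $t$ gives $\sum_t(y_t-\hat y_t)^2\le\|w\|^2+4$.
\end{proof}

\section{Proofs}\label{app:proofs}

Subsection~\ref{sub:expand} defines the expansion of a stream and proves the main lemma. Subsection~\ref{sub:iterate} iterates it. Subsection~\ref{sub:sign} deduces Theorem~\ref{thm:sign}.

\subsection{Expanding a stream}\label{sub:expand}

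Fix integers $r,k\ge4$ such that $m=kr\le d$. Let $\omega$ be the volume of $\Ball^r$, and let $\nu$ be the uniform probability measure on $\Ball^r$.

\begin{definition}
A \emph{batch stream} of length $\ell$ in $\R^D$ is a distribution $\cP$ over tuples $(w,X_1,\dots,X_\ell)$, where $w\in\Ball^D$, $X_i\in\R^{D\times r}$ and $\|X_i\|\le1$. The labels of the batch $X_i$ are $Y_i=X_i^\top w\in\Ball^r$.
\end{definition}

\begin{definition}
A \emph{forecaster} has states $s_i\in\{0,1\}^{rm}$, where $s_0=0$ and $s_i=f_i(s_{i-1},X_i,Y_i)$. For each $i$ it also has a bounded measurable function $q_i(y\mid s,X)\ge0$, its \emph{forecast}, which satisfies $\int q_i(y\mid s,X)\,d\nu(y)\le1$ for all $s$ and $X$. Its \emph{gain} on $\cP$ is
\[
\frac1{\ell r}\sum_{i=1}^\ell\E\log q_i(Y_i\mid s_{i-1},X_i)\ \in[-\infty,\infty).
\]
We write $\Gamma(\cP)$ for the supremum of the gain over all forecasters.
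\end{definition}

The measurable functions $f_i$ and $q_i$ are defined for all matrices $X$ of the right size, by an arbitrary extension if necessary. The constant forecast shows that $\Gamma(\cP)\ge0$.

\paragraph{The construction.}
Let $\cP$ be a batch stream of length $\ell$ in $\R^D$, where $D\le d$. Draw $(w,X_1,\dots,X_\ell)$ from $\cP$. Independently of it and of each other, draw:
\begin{itemize}
\item A \emph{mask} $A\in\R^{D\times m}$ with independent $\cN(0,1/d)$ entries, conditioned on $\|A\|\le4$.
\item Matrices $R_1,\dots,R_\ell\in\R^{r\times m}$. Each consists of $k$ independent $r\times r$ blocks. Each block has independent $\cN(0,1/r)$ entries, conditioned on its norm being at most $4$.
\end{itemize}
By Lemma~\ref{lem:gordon} and Markov's inequality, each of the conditioning events has probability at least $1/2$. Set
\begin{equation}\label{eq:expansion}
w'=\frac15\begin{pmatrix}w\\-A^\top w\end{pmatrix},
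\qquad
W_i=\frac19\begin{pmatrix}A+X_iR_i\\ I_m\end{pmatrix}.
\end{equation}
Cut the $m$ columns of $W_i$ into $k$ consecutive batches, which we call \emph{group} $i$. The \emph{expansion} $\cP'$ of $\cP$ consists of $w'$ and the batches of groups $1,\dots,\ell$, in this order.

We have $\|w'\|^2\le17/25$, and every new batch has norm at most $\sqrt{8^2+1}/9<1$. So $\cP'$ is a batch stream of length $k\ell$ in $\R^{D+m}$. The $m$ labels of group $i$ are
\begin{equation}\label{eq:labels}
W_i^\top w'=R_i^\top Y_i/45 .
\end{equation}

\begin{lemma}\label{lem:expand}
If $\min(k,r)\ge4(\Gamma(\cP)+1)$, then
\[
\Gamma(\cP')\le\Gamma(\cP)+\frac12\log\frac dr+9 .
\]
\end{lemma}

\begin{proof}
Fix a forecaster for $\cP'$ with gain $g>-\infty$. We will construct a forecaster for $\cP$. In Steps 1--3 we fix a group $i$ and a matrix $X\in\R^{D\times r}$ with $\|X\|\le1$, and we omit both from the notation.

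\medskip\noindent\emph{Step 1: the score on a group.}
Let $s$ be a state, let $M\in\R^{D\times m}$, and let $z=(z_1,\dots,z_k)\in(\Ball^r)^k$. Start the forecaster at the beginning of group $i$ in state $s$. Feed it the $k$ batches obtained from \eqref{eq:expansion} with $M$ in place of $A+X_iR_i$, together with the labels $z_1,\dots,z_k$. Let $Q(z\mid s,M)$ be the product of its $k$ forecasts, evaluated at these labels. Set $Q=0$ for all other $z\in\R^m$. Integrating over $z_k,z_{k-1},\dots,z_1$ in turn gives
\begin{equation}\label{eq:Qint}
\int_{\R^m}Q(z\mid s,M)\,dz\le\omega^k .
\end{equation}
For $y\in\Ball^r$, define
\[
\psi_{s,A}(y)=\frac1m\,\E_R\log Q\bigl(R^\top y/45\ \big|\ s,\ A+XR\bigr),
\]
where $R$ is distributed as $R_i$. This function is bounded from above, uniformly in all its arguments.

\medskip\noindent\emph{Step 2: a fixed state cannot score well on a tuple with a large determinant.}
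Fix a state $s$ and an invertible matrix $\Xi$ with columns $y_1,\dots,y_r\in\Ball^r$. By Jensen's inequality,
\[
\E_A\exp\Bigl(m\sum_{j=1}^r\psi_{s,A}(y_j)\Bigr)\le\E_{A,R}\prod_{j=1}^rQ\bigl(R^\top y_j/45\ \big|\ s,\ A+XR\bigr).
\]
The integrand on the right is nonnegative. So we may remove the conditioning from $A$ and from the $k$ blocks of $R$, at the cost of a factor $2^{k+1}$. Next, we condition on $M=A+XR$ and apply Lemma~\ref{lem:posterior}. This bounds the right-hand side by
\[
2^{k+1}\left(\frac d\pi\right)^{rm/2}\ \sup_M\int_{\R^{r\times m}}\prod_{j=1}^rQ\bigl(R^\top y_j/45\ \big|\ s,M\bigr)\,dR .
\]
The vectors $R^\top y_j/45$ are the rows of $\Xi^\top R/45$. The map $R\mapsto\Xi^\top R/45$ acts separately on each of the $m$ columns, so its Jacobian is $(|\det\Xi|/45^r)^m$. After this change of variables the integral factors over the $r$ rows. By \eqref{eq:Qint}, it is at most $45^{rm}|\det\Xi|^{-m}\omega^{kr}$. Since $kr=m$, we obtain
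\begin{equation}\label{eq:tuple}
\E_A\left[\left(\frac{|\det\Xi|}{\omega}\right)^m\exp\Bigl(m\sum_{j=1}^r\psi_{s,A}(y_j)\Bigr)\right]\le2^{k+1}\left(\frac{45^2d}{\pi}\right)^{rm/2}.
\end{equation}
This inequality holds trivially for singular $\Xi$ as well.

\medskip\noindent\emph{Step 3: the set of high scores is small, for all states.}
Define
\[
\Phi(A)=\left(\frac{2\pi e^2}{r}\right)^{rm/2}\sum_{s}\int\left(\frac{|\det\Xi|}{\omega}\right)^m\exp\Bigl(m\sum_{j=1}^r\psi_{s,A}(y_j)\Bigr)\,d\nu(y_1)\cdots d\nu(y_r),
\]
where the sum is over all $2^{rm}$ states, and let $\tau(A)=\frac1{rm}\log(1+\Phi(A))$. The function $\tau$ is nonnegative and bounded. By \eqref{eq:tuple},
\[
1+\E_A\Phi(A)\le2^{rm+k+2}\left(2\cdot45^2e^2\cdot\frac dr\right)^{rm/2}.
\]
Jensen's inequality and $k+2\le rm$ now give
\begin{equation}\label{eq:tau}
\E_A\tau(A)\le\frac12\log\frac dr+2\log2+\log(45e\sqrt2)\le\frac12\log\frac dr+7 .
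\end{equation}

Fix any $A$, any state $s$ and any $u\ge0$. Let $G=\{y\in\Ball^r:\psi_{s,A}(y)\ge\tau(A)+u\}$, and suppose that $v=\nu(G)>0$. In the definition of $\Phi(A)$, keep only the state $s$ and only the tuples in $G^r$. These tuples have measure $v^r$, and $G$ has volume $v\omega$. By Lemma~\ref{lem:det},
\[
e^{rm\tau(A)}\ge\Phi(A)\ge v^{r+m}\,e^{rm(\tau(A)+u)} .
\]
Hence $v\le e^{-\beta u}$, where $\beta=rm/(r+m)>1$. Integrating this tail bound,
\[
\int e^{(\beta-1)(\psi_{s,A}(y)-\tau(A))}\,d\nu(y)\le1+\int_0^\infty(\beta-1)e^{(\beta-1)u}e^{-\beta u}\,du=\beta .
\]
We now restore $i$ and $X$ to the notation. We have shown that for every $A$, the bounded function
\begin{equation}\label{eq:newforecast}
q_i^A(y\mid s,X)=\frac1\beta\exp\Bigl((\beta-1)\bigl(\psi^{i,X}_{s,A}(y)-\tau^{i,X}(A)\bigr)\Bigr)
\end{equation}
is a valid forecast.

\medskip\noindent\emph{Step 4: a forecaster for $\cP$.}
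Fix values of $A,R_1,\dots,R_\ell$. By \eqref{eq:expansion} and \eqref{eq:labels}, group $i$ and its labels are then functions of $(X_i,Y_i)$. Define a forecaster for $\cP$ whose state $s_i$ is the state of the given forecaster after group $i$, and whose forecasts are those of \eqref{eq:newforecast}. It has the same $2^{rm}$ states, so its gain is at most $\Gamma(\cP)$.

Average this inequality over $A,R_1,\dots,R_\ell$, which are independent of the draw from $\cP$. The matrix $R_i$ is independent of $(s_{i-1},A,X_i,Y_i)$. By the definition of $\psi$, this implies
\[
\frac1\ell\sum_{i=1}^\ell\E\,\psi^{i,X_i}_{s_{i-1},A}(Y_i)=g .
\]
The quantity $\tau^{i,X_i}(A)$ does not depend on the state, and $A$ is independent of $X_i$. So its expectation is bounded by \eqref{eq:tau}. Therefore
\[
\Gamma(\cP)\ge\frac{\beta-1}{r}\left(g-\frac12\log\frac dr-7\right)-\frac{\log\beta}{r}.
\]
Let $\mu=\min(k,r)\ge4$. We have $\log\beta\le r$, and
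\[
\frac{\beta-1}r=1-\frac1{k+1}-\frac1r\ge1-\frac2\mu\ge\left(1+\frac4\mu\right)^{-1}.
\]
It follows that
\[
g\le\left(1+\frac4\mu\right)(\Gamma(\cP)+1)+\frac12\log\frac dr+7\le\Gamma(\cP)+\frac12\log\frac dr+9,
\]
where the last step uses the assumption on $\mu$.
\end{proof}

\subsection{A stream with uncertain labels}\label{sub:iterate}

\begin{lemma}\label{lem:density}
Let $n>d$ be an admissible integer and let $K=K(n)$. There are an integer $N\in[n,2n]$ and a distribution over $w,x_1,\dots,x_N\in\Ball^{d-1}$ with the following property. Consider any randomized online algorithm with memory at most $5b\log(2n)$, which receives the labels $y_t=w^\top x_t$ and whose outputs $p_t$ are uniformly bounded probability densities on $\R$. Then
\[
\frac1N\sum_{t=1}^N\E\log p_t(y_t)\le\frac12\log N+CK\log(2K).
\]
\end{lemma}

\begin{proof}
Set
\[
k=\lceil\sqrt\kappa\,\rceil,\qquad r=\left\lfloor\frac{d}{4Kk}\right\rfloor,\qquad m=kr .
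\]
Recall that $\kappa\le d$ and $\sqrt\kappa\ge\sqrt{C_0}\log^3(2n)$. Note also that $K\le2\log(2n)$. For large $C_0$, it follows that
\begin{equation}\label{eq:params}
r\ge\frac d{8Kk}\ge\frac{\sqrt\kappa}{16K},
\qquad
\min(k,r)\ge\frac{\sqrt{C_0}}{32}\log^2(2n),
\qquad
rm\ge\frac{b\sqrt\kappa}{128K^2}\ge5b\log(2n).
\end{equation}
Let $L\ge0$ be the largest integer with $rk^L\le n$. Since $n<\kappa^K\le k^{2K}$, we have $L\le2K-1$. Let $\ell_0=\lceil n/(rk^L)\rceil$, so that $1\le\ell_0\le k$. Put $N=r\ell_0k^L\in[n,2n]$.

Define a batch stream $\cP_0$ of length $\ell_0$ in $\R^{r\ell_0}$ as follows. The vector $w$ consists of $\ell_0$ independent blocks, each uniform in $\Ball^r/\sqrt{\ell_0}$. The columns of $X_i$ are the standard basis vectors of block $i$. Then $Y_i$ is independent of the earlier labels, and its density with respect to $\nu$ is at most $\ell_0^{r/2}$. So every forecast satisfies $\E\log q_i\le\log\E q_i\le\frac r2\log\ell_0$. Hence $\Gamma(\cP_0)\le\frac12\log\ell_0$.

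For $0\le j<L$, let $\cP_{j+1}$ be the expansion of $\cP_j$. All these streams have dimension at most $(L+1)m\le d/2$. We claim that for $0\le j\le L$,
\begin{equation}\label{eq:induction}
\Gamma(\cP_j)\le\frac12\log(\ell_0k^j)+j\left(\frac12\log(8K)+9\right).
\end{equation}
The right-hand side is at most $C\log^2(2n)$, for a constant $C$ that does not depend on $C_0$. So if $C_0$ is large and the claim holds for $j<L$, then $\cP_j$ satisfies the assumption of Lemma~\ref{lem:expand}, by \eqref{eq:params}. As $d/r\le8Kk$, that lemma gives the claim for $j+1$. In particular,
\[
\Gamma(\cP_L)\le\frac12\log\frac Nr+CK\log(2K).
\]

Draw from $\cP_L$, let $x_1,\dots,x_N$ be the columns of its batches in order, and pad all vectors with zeros to dimension $d-1$. Take an algorithm as in the statement. It suffices to prove the bound for each fixed value of its random string. By \eqref{eq:params}, its states fit in $rm$ bits.

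Define a forecaster that keeps the state of the algorithm between batches. Its forecast at $y\in\Ball^r$ is $\omega$ times the product of the $r$ densities that the algorithm assigns to the coordinates of $y$, when it is fed the batch with these coordinates as labels. Integrating over the coordinates in reverse order shows that this is a valid forecast. The gain of this forecaster is
\[
\frac1N\sum_{t=1}^N\E\log p_t(y_t)+\frac{\log\omega}r ,
\]
and it is at most $\Gamma(\cP_L)$. Finally, $\Ball^r$ contains a cube of side $1/\sqrt r$, so $(\log\omega)/r\ge-\frac12\log r$. The lemma follows.
\end{proof}

\subsection{Sign prediction (Theorem~\ref{thm:sign})}\label{sub:sign}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
If $n\le d$, take $x_t=e_t$ and $w=\gamma\sum_t\sigma_te_t$, with independent uniformly random signs $\sigma_t$. Assume from now on that $n>d$. It suffices to construct the distribution for one value $\gamma\ge\lambda(n)/\sqrt n$, because smaller values are obtained by scaling $w$.

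\medskip\noindent\emph{The construction.}
Take $K$, $N$ and $w,x_1,\dots,x_N$ from Lemma~\ref{lem:density}, and let $y_t=w^\top x_t$. Let $J=\lceil C'K\log(2K)\rceil$ for a large constant $C'$, and put
\[
\Delta_j=6^{-j}/\sqrt N,\qquad j=0,1,\dots,J .
\]
For each $t$ draw the following uniformly, and independently of everything else: a scale $j_t\in\{1,\dots,J\}$, a sign $\sigma_t\in\{-1,1\}$, and a number $u_t\in[1,2]$. Define
\[
\theta_t=y_t-\sigma_tu_t\Delta_{j_t},
\qquad
\tilde x_t=\frac{\Delta_J}{2\Delta_{j_t}}\,(x_t,\theta_t),
\qquad
\tilde w=\frac12\,(w,-1).
\]
Since $|\theta_t|\le4/3$, these vectors lie in $\Ball^d$. Moreover,
\[
\tilde w^\top\tilde x_t=\sigma_tu_t\gamma,\qquad\text{where }\gamma=\Delta_J/4 .
\]
If $C_1$ in \eqref{eq:lambda} is large enough, then $\gamma\ge\lambda(n)/\sqrt n$. The hard distribution is that of $\tilde w,\tilde x_1,\dots,\tilde x_n$.

\medskip\noindent\emph{The entropy of a smoothed label.}
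Let $\A$ be an algorithm for sign prediction with memory $b$. By fixing its random string, we may assume that it is deterministic. Consider a randomized algorithm for the stream $(x_t,y_t)_{t\le N}$ which does two things. It draws $(j_t,\sigma_t,u_t)$ and simulates $\A$ on the first $n$ pairs $(\tilde x_t,\sigma_tu_t\gamma)$. It also runs the algorithm of Lemma~\ref{lem:gd} on the pairs $(x_t,y_t)$. Its state $s_t$ has $b+\lceil d\log_2(3N)\rceil\le5b\log(2n)$ bits.

Let $F_t=(s_{t-1},x_t)$. The triple $(j_t,\sigma_t,u_t)$ is independent of $(F_t,y_t)$. Let $U$ be an independent uniform variable in $[0,1]$, and define
\[
H_t(j)=h(y_t+\Delta_jU\mid F_t).
\]
We bound the average of $H_t(0)$ from above, and the average of $H_t(J)$ from below.

The prediction $\hat y_t$ of Lemma~\ref{lem:gd} is a function of $F_t$. Apply Lemma~\ref{lem:entropy}(a) with $g(F_t)=\hat y_t+\Delta_0/2$. By concavity of the logarithm,
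\begin{equation}\label{eq:upper}
\frac1N\sum_{t=1}^NH_t(0)\le\frac12\log\left(2\pi e\left(\frac5N+\frac1{12N}\right)\right)\le-\frac12\log N+3 .
\end{equation}
Next, let $\pi_t(\cdot\mid F_t)$ be the conditional density of $y_t+\Delta_JU$, which is at most $1/\Delta_J$. Then $p_t(y)=\E_U\,\pi_t(y+\Delta_JU\mid F_t)$ is a bounded probability density that is determined by $F_t$. We take it as the output of our algorithm in round $t$. By Jensen's inequality,
\[
-H_t(J)=\E\log\pi_t(y_t+\Delta_JU\mid F_t)\le\E\log p_t(y_t).
\]
So Lemma~\ref{lem:density} gives
\begin{equation}\label{eq:lower}
\frac1N\sum_{t=1}^NH_t(J)\ge-\frac12\log N-CK\log(2K).
\end{equation}

\medskip\noindent\emph{Telescoping over the scales.}
Fix $j\in\{1,\dots,J\}$. Given $\sigma_t$, the variable $-\sigma_tu_t\Delta_j$ is uniform on an interval of length $\Delta_j$. Hence
\[
h(\theta_t\mid F_t,\sigma_t,\ j_t=j)=H_t(j).
\]
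Without conditioning on $\sigma_t$, the variable $-\sigma_tu_t$ is uniform on $[-2,-1]\cup[1,2]$. Adding an independent uniform element of $\{0,1,2\}$ makes it uniform on $[-2,4]$. Since $6\Delta_j=\Delta_{j-1}$, Lemma~\ref{lem:entropy}(b) yields
\[
h(\theta_t\mid F_t,\ j_t=j)\le H_t(j-1).
\]
Subtract the two displays and average over $j$. As $\sigma_t$ is independent of $(F_t,j_t)$,
\[
I_t:=I(\sigma_t;\,F_t,j_t,\theta_t)=I(\sigma_t;\theta_t\mid F_t,j_t)\le\frac{H_t(0)-H_t(J)}{J}.
\]
The numbers $I_t$ are nonnegative and $N\le2n$. By \eqref{eq:upper} and \eqref{eq:lower}, for a large enough $C'$,
\[
\frac1n\sum_{t=1}^nI_t\le\frac2N\sum_{t=1}^NI_t\le\frac{2\,(CK\log(2K)+3)}{J}\le10^{-4}.
\]
The guess of $\A$ in round $t$ is a function of $(F_t,j_t,\theta_t)$, and the correct answer is $\sigma_t$. By Lemma~\ref{lem:entropy}(c) and concavity of the square root, the expected fraction of correct guesses is at most $\frac12+\sqrt{10^{-4}/2}<0.51$.
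\end{proof}

\end{document}
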